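# Nonparametric Euler Equation Identification with Trending Consumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric identification of marginal utility and the discount factor when consumption may have a stochastic trend. Existing uniqueness theorems for positive eigenfunctions rest on compactness or recurrence, and both can fail when log consumption is a random walk with drift. We require compactness and positivity only band by band in log consumption, uniformly across bands and with thin-tailed moves between them. Marginal utility may be any nonnegative function whose mean square over a band grows at most polynomially in consumption and its reciprocal. Two assets then point identify the model if their long-horizon relative return increases with consumption in a uniform sense. With a single band the condition on returns is void, and the result reduces to the $L^2$ identification theorem of Escanciano, Hoderlein, Lewbel, Linton, and Srisuma (2021). When the state consists of current and lagged consumption, one-period conditions suffice: density bounds, affiliation, and a consumption beta bounded away from zero. In nondegenerate lognormal economies with a unit root, identification holds if and only if the long-run covariance between consumption growth and the log excess return is nonzero.

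## 1. INTRODUCTION

Euler equations tie asset returns to the preferences of investors, and much empirical work uses them to learn about those preferences. Conditions under which this can be done nonparametrically are available when consumption does not drift away. Aggregate consumption, however, grows, and its logarithm is commonly modeled with a unit root. This paper gives identification results that cover that case.

Let $X_t=(C_t,V_t)$, where $C_t$ is consumption and $V_t$ holds other arguments of utility, such as habits or durables. Marginal utility $g$ and the discount factor $b$ satisfy

$$
bE[g(X_{t+1})R_{j,t+1}\mid X_t]=g(X_t)\quad\text{for each asset } j, \tag{1}
$$

where $R_{j,t+1}>0$ is a gross return. Escanciano, Hoderlein, Lewbel, Linton, and Srisuma (2021, Thm. 2), henceforth EHLLS, show that one asset identifies $b$, and $g$ up to scale. They assume that the operator in (1) is compact and maps nonzero nonnegative functions to strictly positive ones.

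A trend changes the problem. If log consumption is a Gaussian random walk and the interest rate is constant, every power of consumption prices the bond for some $b$. A risky asset can select one power, but it is less clear that it excludes all other functions. The excess return equation cannot do so alone, since its positive solutions can form an infinite-dimensional set (Section 4.1).

We cut the range of log consumption into bands and impose the conditions of EHLLS band by band, uniformly and with thin-tailed moves between bands. We also restrict $g$ to polynomial growth in consumption and its reciprocal. Our main result, Theorem 2, shows that $(g,b)$ is then point identified if one asset is procyclical relative to another at long horizons. No functional form, completeness, stationarity, or recurrence is assumed. With one band the return condition is void, so the theorem contains that of EHLLS on $L^2$.

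Three further results accompany it.

- With infinitely many bands, and the bandwise conditions holding over one period, a single asset never identifies $b$ (Theorem 1).
- When $V_t$ is empty or consists of lagged consumption, the long-horizon condition can be replaced by one-period density bounds, affiliation, and a uniformly positive consumption beta. Identification then holds among all nonnegative functions (Theorem 3).
- In nondegenerate lognormal economies, a nonzero long-run covariance between consumption growth and the log excess return is necessary and sufficient (Theorem 4).

The argument is as follows. Each solution and each asset define a risk-adjusted Markov chain for the state. If two solutions differ, their ratio is unbounded in one direction of consumption. With positive probability, the chain of one solution then outruns the chain of the other in that direction, whichever assets are used. Procyclicality says that the chain of the riskier asset cannot fall far behind that of the safer asset, whichever solutions are used. These two statements are incompatible.

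Section 2 discusses earlier work. Section 3 states the identification theorems, Section 4 applies them, and Section 5 concludes. Proofs are in the Appendix.

## 2. LITERATURE REVIEW

The closest papers are EHLLS and Christensen (2015). The latter proves uniqueness in $L^p$ for eventually strongly positive operators with a compact power; see also Christensen (2017, Prop. 2.1). We borrow his use of powers to handle lagged variables. Hansen and Scheinkman (2009) and Qin and Linetsky (2016, Thm. 3.1) dispense with compactness. They show that at most one positive eigenfunction makes the risk-adjusted state process stable or recurrent. In a growing economy the true marginal utility need not have that property, so these results do not identify it. All of these theorems concern a single operator. EHLLS observe that further assets can shrink the identified set, but give no condition under which they reduce it to a point.

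The usual way to accommodate growth is to assume that $g$ is a power of consumption times a function of stationary variables, as in Chen and Ludvigson (2009). Chen, Chernozhukov, Lee, and Newey (2014) identify that model using a completeness condition. We assume neither the form nor completeness. Under balanced growth and our bandwise conditions, we show that every solution is a sum of at most two such functions. This is an analogue of the theorem of Deny (1960) on convolution equations.

The failure of a single operator under transience is known for scalar diffusions. There, each eigenvalue has at most two independent positive eigenfunctions (Pinsky, 1995). Recovery from state prices is possible when neither boundary attracts (Walden, 2017), while in the transient case Park (2018) is left with a one-parameter family. Theorem 1 is the counterpart of these facts in our setting.

That a covariance with consumption reveals risk aversion is classical for diffusions (Breeden, 1979) and for lognormal power utility models (Hansen and Singleton, 1983). Parker and Julliard (2005) and Hansen, Heaton, and Li (2008) study its long-horizon version. Our contribution is to show that such comovement gives global nonparametric identification in discrete time.

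Several tools in the proofs are standard. The risk-adjusted chain is Doob's transform, as used by Hansen and Scheinkman (2009). Lemma A1 is a form of Ehrling's inequality, and Lemma A3 uses a recursion of Doeblin–Fortet type. Proving a Harnack inequality and then subtracting the largest possible multiple of one solution from another is the usual method for positive solutions on cylinders. Wang and Liang (2026) give a recent discrete example.

## 3. IDENTIFICATION

### 3.1. Setting and Partial Identification

Primes denote next-period values. We record the state as $X=(N,W)$. The *band* $N$ ranges over an interval of integers $\mathcal N$ containing zero. The variable $W$ ranges over a Euclidean Borel set with a probability measure $\mu$. In the leading case $N$ is the integer part of $\log C$, in suitable units. Then $W$ collects the fractional part and variables without trend, such as lagged growth rates. Taking $\mathcal N=\{0\}$ puts the whole state in $W$.

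Let $\nu$ be the product of counting measure and $\mu$. Statements about functions hold $\nu$-almost everywhere unless noted. Write $N(x)$ for the band of $x$ and $g_k=g(k,\cdot)$. The norm and inner product of $L^2=L^2(\mu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Define

$$
A_jg(x)=E[g(X')R_j'\mid X=x].
$$

We assume that $A_j$ is well defined on $\nu$-equivalence classes. This holds if the law of $X$ is equivalent to $\nu$ and that of $X'$ is absolutely continuous with respect to $\nu$.

**Definition 1.** *The set $\mathcal G$ consists of the nonzero $g\ge0$ with $\sup_k e^{-\gamma|k|}\|g_k\|<\infty$ for some $\gamma$. A solution is a pair $(g,b)\in\mathcal G\times(0,\infty)$ with $g=bA_jg$ for every asset $j$. The model is point identified if all solutions have the same $b$ and proportional $g$.*

We do not need the restriction $b<1$.

**Assumption S.** There is a solution $(g^\circ,b^\circ)$.

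Fix an integer $m\ge1$ and put $K_j=A_j^m$. Define its blocks by $(K_jg)_k=\sum_lK_j(k,l)g_l$. An inequality between operators means that it holds on nonnegative functions.

**Assumption BC.** There are positive compact operators $\overline K_d$ on $L^2$, $d\in\mathbb Z$, such that $K_j(k,l)\le\overline K_{l-k}$ for all $j,k,l$, and $\sum_de^{\gamma|d|}\|\overline K_d\|<\infty$ for every $\gamma$.

**Assumption BI.** There is a compact operator $\underline K$ on $L^2$, mapping nonzero nonnegative functions to strictly positive ones, such that $K_j(k,l)\ge\underline K$ for all $j$ whenever $|k-l|\le1$.

With one band, one asset, and $m=1$, these are Assumptions C and I of EHLLS on $L^2$. They allow the distributions of growth and returns to vary with the level of consumption. If the blocks have kernels with respect to $\mu$, two bounds suffice. The kernels should be uniformly $O(e^{-\gamma|l-k|})$ for every $\gamma$, and bounded away from zero when $|l-k|\le1$.

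**THEOREM 1.** *Let Assumptions S, BC, and BI hold.*

*(i) For each $b$, the functions $g$ such that $(g,b)$ is a solution span a space of dimension at most two.*

*(ii) If $\mathcal N$ is infinite, $m=1$, and there is only one asset, then every $b\in(0,b^\circ)$ is part of a solution.*

In the setting of part (ii), no single-asset uniqueness theorem can hold on a parameter space containing $\mathcal G$.

### 3.2. Point Identification

Select two assets, labeled $0$ and $1$. Neither has to be riskless, and they may coincide. Define $p_{j,n}$ by

$$
\int p_{j,n}f\,d\nu=\int (K_j^nf)_0\,d\mu\qquad\text{for all } f\ge0 .
$$

These functions are determined by the one-period distribution of the data. To interpret them, suppose that $X_t$ is a Markov state for itself and for returns, and start it in band zero with $W\sim\mu$. Then

$$
\frac{p_{1,n}(x)}{p_{0,n}(x)}=\frac{E[\prod_{t=1}^{nm}R_{1,t}\mid X_{nm}=x]}{E[\prod_{t=1}^{nm}R_{0,t}\mid X_{nm}=x]}. \tag{2}
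$$

Call a set of states *$\varepsilon$-thin* if its section in every band has $\mu$-measure at most $\varepsilon$.

**Assumption P.** For every $\varepsilon>0$ there is an integer $d$ such that, for infinitely many $n$, there is an $\varepsilon$-thin set $D_n$ with

$$
p_{0,n}(x)\,p_{1,n}(\tilde x)\le\varepsilon\,p_{1,n}(x)\,p_{0,n}(\tilde x)
$$

for all $x,\tilde x\notin D_n$ satisfying $N(x)\ge N(\tilde x)+d$.

Thus the relative return (2) is much larger when consumption ends up much higher. The exceptional sets allow for extreme values of $W$. The assumption involves only observables, and no minimum rate of increase is prescribed.

**THEOREM 2.** *Under Assumptions S, BC, BI, and P, the model is point identified.*

If $\mathcal N$ is finite, Assumption P holds vacuously for large $d$, even with one asset. Theorem 2 therefore contains Theorem 2 of EHLLS when their function space $\mathcal M$ is $L^2$. Together with Theorem 1, it shows that for $m=1$ a single asset identifies the model exactly when $\mathcal N$ is finite.

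### 3.3. One-Period Conditions

Let $y_t=\log C_t$ and $X_t=(y_t,\dots,y_{t-L})$, where $L\ge0$ is the number of habit lags. Given $x$, with first coordinate $y$, the next state $x'$ is determined by $y'$. Suppose that $X$ has a positive Lebesgue density on its state space, and that

$$
A_jg(x)=\int\kappa_j(x,y')g(x')\,dy',\qquad j=0,1.
$$

Here $\kappa_j$ is the conditional density of $y'$ times $E[R_j'\mid x,y']$. A function $F\ge0$ is *affiliated* if $F(z\vee\tilde z)F(z\wedge\tilde z)\ge F(z)F(\tilde z)$, with maxima and minima taken by coordinate.

**Assumption A.**

1. There is a compact interval $J$, with zero in its interior, such that each $\kappa_j$ is bounded away from zero on $\{y'-y\in J\}$. If $L=0$, the state space is $\mathbb R$ and $e^{\gamma|y'-y|}\kappa_j$ is bounded for every $\gamma$. If $L\ge1$, the state space consists of all $x$ whose $L$ growth rates lie in $J$, and $\kappa_j$ is bounded and vanishes when $y'-y\notin J$.
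2. For some positive function $w$, the function $\kappa_0(x,y')w(x')/w(x)$ is affiliated in $(x,y')$.
3. We have $\kappa_1=r\kappa_0$ with $r>0$, and for some $\delta>0$ the function $r(x,y')e^{-\delta y'}$ is nondecreasing in $y'$ for every $x$.

When $L=0$ and asset $0$ is riskless, part 2 says that the conditional density of $y'$ has monotone likelihood ratio in $y$. Part 3 says that the ratio of expected returns has elasticity at least $\delta$ with respect to next period's consumption. The constant $\delta$ can be arbitrarily small.

**THEOREM 3.** *Under Assumptions S and A, the model is point identified. This remains true if $\mathcal G$ is replaced by the set of all finite, nonnegative, nonzero measurable functions.*

## 4. EXAMPLES

### 4.1. An Exchange Economy with General Utility

Let growth $y'-y$ be i.i.d. $N(\alpha,\sigma^2)$. Let $g$ be any marginal utility whose relative risk aversion lies in a bounded interval $[0,\bar\gamma]$. Asset $0$ is a one-period bond and asset $1$ is a claim to $C'$. With $f$ the density of growth,

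$$
\kappa_j(y,y')=\frac{e^{j(y'-y)}f(y'-y)}{bE[e^{j(y'-y)}g(y')/g(y)\mid y]}.
$$

The denominator is bounded and bounded away from zero. Assumption A holds with $L=0$ and $\delta=1$, so $(g,b)$ is identified among all nonnegative functions.

The earlier approaches do not give this conclusion. By Theorem 1, either asset alone leaves a continuum of solutions. If $\alpha>\bar\gamma\sigma^2$, risk-adjusted growth under either asset stochastically dominates $N(\alpha-\bar\gamma\sigma^2,\sigma^2)$, so the true solution is not recurrent. The excess return equation is also insufficient. When $g$ is a power, the two risk-adjusted laws of growth differ by a shift of $\sigma^2$. Multiplying $g$ by any bounded positive function of $y$ with period $\sigma^2$ therefore preserves $A_0g=A_1g$.

### 4.2. Balanced Growth

Let $X=(y,Z)$ with $y\in\mathbb R$. Use unit bands, and let $\mu$ be the product of the uniform law for the fractional part of $y$ and a law for $Z$. Say that growth is *balanced* if the law of $(y'-y,Z')$ and the returns, given $(y,Z)$, does not depend on $y$.

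**COROLLARY 1.** *Under Assumptions S, BC, and BI and balanced growth, every solution is a sum of at most two solutions of the form $C^{-\gamma}\phi(Z)$, $\gamma\in\mathbb R$, with the same discount factor.*

### 4.3. Lognormal Economies

Let $\epsilon_t$ be i.i.d. standard normal vectors, independent of the past, and let

$$
\begin{aligned}
Z_{t+1}&=\Phi Z_t+\Sigma\epsilon_{t+1},\\
y_{t+1}-y_t&=\alpha_c+a_c^\top Z_t+\sigma_c^\top\epsilon_{t+1},\\
\log R_{j,t+1}&=\alpha_j+a_j^\top Z_t+\sigma_j^\top\epsilon_{t+1},\qquad j=0,1 .
\end{aligned}
$$

The observed vector $Z_t$ may include demeaned lags of growth. Assume that $\Phi$ has spectral radius below one and that the stationary variance $\Gamma$ of $Z_t$ is nonsingular. Use the bands of Section 4.2, with the law $N(0,\Gamma)$ for $Z$. Define the long-run loadings

$$
\xi_i=\sigma_i+\Sigma^\top(I-\Phi^\top)^{-1}a_i,\qquad i\in\{c,0,1\},
$$

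and assume $\xi_c\ne0$, so that consumption has a unit root.

**THEOREM 4.** *In this economy Assumptions BC and BI hold for large $m$. Under Assumption S, the model is point identified if and only if $\xi_c^\top(\xi_1-\xi_0)\ne0$. In that case Assumption P holds for one of the two labelings of the assets.*

Within this class, Assumption P is therefore necessary as well as sufficient.

### 4.4. Strict Procyclicality Is Not Enough

Assumption A.3 cannot be weakened to strict monotonicity of $r$. Let $y'\mid y\sim N(y+2,1)$ and $R_0'=e^3$. The bond is priced by both

$$
(g,b)=(e^{-2y},e^{-1})\qquad\text{and}\qquad(g,b)=(e^{-y}+e^{-3y},e^{-3/2}).
$$

The first risk-adjusted law of $y'$ is $N(y,1)$. The second is the mixture of $N(y\pm1,1)$ with weights proportional to $e^{\pm y}$.

Let $F$ and $G$ be the distribution functions of $N(0,1)$ and $N(0,2)$. Define $\tau=\tau(y)$ by

$$
\frac{G(\tau+1)-G(\tau)}{G(\tau)-G(\tau-1)}=e^{-2y}.
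$$

The left side decreases continuously from infinity to zero, so $\tau$ is well defined. Set $R_1'=rR_0'$, where

$$
r(y,y')=1+\tfrac12\{F(y'-y+\tau)-G(\tau)\}.
$$

Then $r\in(1/2,3/2)$ is strictly increasing in $y'$ and has mean one under both risk-adjusted laws. Hence both pairs price both assets, although Assumptions A.1 and A.2 hold.

## 5. CONCLUSIONS

Under bandwise compactness and positivity, a second asset that is procyclical at long horizons restores the nonparametric identification that a trend in consumption destroys. Under density bounds and affiliation, a uniformly positive one-period consumption beta does the same. We have shown necessity of the long-horizon condition only in the lognormal class. Our conditions exclude heavy-tailed growth, and they allow only one trending coordinate. We do not treat estimation.

## REFERENCES

Breeden, D.T. (1979) An intertemporal asset pricing model with stochastic consumption and investment opportunities. *Journal of Financial Economics* 7, 265–296.

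Chen, X., V. Chernozhukov, S. Lee, & W.K. Newey (2014) Local identification of nonparametric and semiparametric models. *Econometrica* 82, 785–809.

Chen, X. & S.C. Ludvigson (2009) Land of addicts? An empirical investigation of habit-based asset pricing models. *Journal of Applied Econometrics* 24, 1057–1093.

Christensen, T.M. (2015) Nonparametric identification of positive eigenfunctions. *Econometric Theory* 31, 1310–1330.

Christensen, T.M. (2017) Nonparametric stochastic discount factor decomposition. *Econometrica* 85, 1501–1536.

de Pagter, B. (1986) Irreducible compact operators. *Mathematische Zeitschrift* 192, 149–153.

Deny, J. (1960) Sur l'équation de convolution $\mu=\mu*\sigma$. *Séminaire Brelot–Choquet–Deny* 4, exposé 5.

Escanciano, J.C., S. Hoderlein, A. Lewbel, O. Linton, & S. Srisuma (2021) Nonparametric Euler equation identification and estimation. *Econometric Theory* 37, 851–891.

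Hansen, L.P., J.C. Heaton, & N. Li (2008) Consumption strikes back? Measuring long-run risk. *Journal of Political Economy* 116, 260–302.

Hansen, L.P. & J.A. Scheinkman (2009) Long-term risk: An operator approach. *Econometrica* 77, 177–234.

Hansen, L.P. & K.J. Singleton (1983) Stochastic consumption, risk aversion, and the temporal behavior of asset returns. *Journal of Political Economy* 91, 249–265.

Karlin, S. & Y. Rinott (1980) Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *Journal of Multivariate Analysis* 10, 467–498.

Park, H. (2018) A representative agent model based on risk-neutral prices. arXiv:1801.09315.

Parker, J.A. & C. Julliard (2005) Consumption risk and the cross section of expected returns. *Journal of Political Economy* 113, 185–222.

Pinsky, R.G. (1995) *Positive Harmonic Functions and Diffusion*. Cambridge University Press.

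Qin, L. & V. Linetsky (2016) Positive eigenfunctions of Markovian pricing operators: Hansen–Scheinkman factorization, Ross recovery, and long-term pricing. *Operations Research* 64, 99–117.

Walden, J. (2017) Recovery with unbounded diffusion processes. *Review of Finance* 21, 1403–1444.

Wang, L. & J. Liang (2026) The structure of positive eternal solutions for spatially inhomogeneous random walks on cylinder graphs. arXiv:2612.38748.

# APPENDIX

## A. PRELIMINARY RESULTS

Assumptions BC and BI hold throughout this section. Call $g\in\mathcal G$ a *$j$-solution* if $g=\beta_gK_jg$ for some $\beta_g>0$. A solution $(g,b)$ is a $j$-solution for every $j$, with $\beta_g=b^m$. We drop $j$ when it is fixed, and write $\hat g_k=g_k/\|g_k\|$. Terms indexed by bands outside $\mathcal N$ are zero.

The constant $M$ may change from line to line. It may depend on the solutions considered, but not on bands, dates, or initial laws. We write $a\lesssim a'$ for $a\le Ma'$, and $a\asymp a'$ if also $a'\lesssim a$.

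A compact positive irreducible operator on $L^2$ has positive spectral radius (de Pagter, 1986). Let $\varrho>0$ be that of $\underline K$. By the Kreĭn–Rutman theorem, in the form of Christensen (2015, Thm. 3.1), there are strictly positive $\psi,s\in L^2$ with

$$
\underline K\psi=\varrho\psi,\qquad\underline K^*s=\varrho s .
$$

For $\eta>0$ let

$$
\mathcal S_\eta=\{\underline Kf: f\ge0,\ \|f\|\le1,\ \langle f,s\rangle\ge\eta\}.
$$

This is the image of a weakly compact set under a compact operator, so it is norm compact. Its elements are strictly positive. Extracting convergent subsequences shows that

$$
\sup_{\sigma\in\mathcal S_\eta}\mu(\sigma\le\tau)\to0\quad\text{as }\tau\downarrow0. \tag{A.1}
$$

### A.1. Bounds for One Solution

**LEMMA A1.** *Let $\mathcal S\subset L^2$ be a compact set of strictly positive functions, and let $\varepsilon,\gamma>0$.*

*(a) If $T$ is a compact operator or a bounded linear functional on $L^2$, there is $M$ such that $\|Tf\|\le\varepsilon\|f\|+M\langle f,\sigma\rangle$ for all $f\ge0$ and $\sigma\in\mathcal S$.*

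*(b) There is $M$ such that, for all $f_d\ge0$ and $\sigma\in\mathcal S$,*

$$
\sum_de^{\gamma|d|}\|\overline K_df_d\|\le\varepsilon\sup_d\|f_d\|+M\sup_d\langle f_d,\sigma\rangle .
$$

*The same holds for the adjoints $\overline K_d^{\,*}$.*

**Proof.** If (a) fails, there are $f_n\ge0$ of unit norm and $\sigma_n\in\mathcal S$ with $\|Tf_n\|>\varepsilon+n\langle f_n,\sigma_n\rangle$. Along a subsequence, $f_n\to f\ge0$ weakly and $\sigma_n\to\sigma\in\mathcal S$ in norm. Then $\langle f,\sigma\rangle=0$, so $f=0$ and $Tf_n\to0$, a contradiction. For (b), make the tail of the sum small by Assumption BC and apply (a) to the finitely many remaining terms. □

**LEMMA A2.** *A $j$-solution $g$ is strictly positive, and for all large $\gamma$,*

$$
\|g_l\|\lesssim e^{\gamma|l-k|}\langle g_k,s\rangle. \tag{A.2}
$$

*Moreover:*

*(a) for some $\eta>0$, $\underline K\hat g_k\in\mathcal S_\eta$ for all $k$;*

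*(b) $\sup_k\mu(\hat g_k\le\tau)\to0$ as $\tau\downarrow0$, and $\langle g_k,1\rangle\asymp\|g_k\|$;*

*(c) $\sup_k\|\hat g_k1_D\|\to0$ as $\mu(D)\to0$.*

**Proof.** Assumption BI gives $g_k\ge\beta_g\underline Kg_l$ for $|k-l|\le1$. Hence $g>0$, and $\langle g_k,s\rangle\ge\beta_g\varrho\langle g_l,s\rangle$ for such $k,l$. For large $\gamma$ we therefore have $\langle g_l,s\rangle\le e^{\gamma|l-k|}\langle g_k,s\rangle$ for all $k,l$. Also $\Lambda=\sup_le^{-\gamma|l-k|}\|g_l\|$ is finite, because $g\in\mathcal G$.

Fix $l$ and put $f_d=e^{-\gamma|d|-\gamma|l-k|}g_{l+d}$. Then $\|f_d\|\le\Lambda$ and $\langle f_d,s\rangle\le\langle g_k,s\rangle$. By Lemma A1(b),

$$
e^{-\gamma|l-k|}\|g_l\|\le\beta_g\sum_de^{\gamma|d|}\|\overline K_df_d\|\le\Lambda/2+M\langle g_k,s\rangle .
$$

Taking the supremum over $l$ proves (A.2).

The case $l=k$ gives (a). Part (b) follows from $\hat g_k\ge\beta_g\underline K\hat g_k$ and (A.1). For (c), (A.2) yields

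$$
\|\hat g_k1_D\|\lesssim\sum_de^{\gamma|d|}\|1_D\overline K_d\|.
$$

Each term tends to zero with $\mu(D)$ by compactness, and dominated convergence applies. □

A $j$-solution defines the Markov kernel

$$
\beta_gK_j(x,dx')\,g(x')/g(x).
$$

Let $X_n=(N_n,W_n)$ be the corresponding chain. It is an auxiliary construction, so the data need not be Markov.

For nonzero $\varphi\ge0$, square integrable and supported in one band, let $P^{g,j}_\varphi$ be the law of the chain with initial density proportional to $\varphi g$. We write $P^{g,j}_k$ when $\varphi$ is the indicator $1_k$ of band $k$. The density of $X_n$ with respect to $\nu$ is

$$
\varphi_ng/\langle\varphi,g\rangle,\qquad\text{where }\varphi_n=\beta_g^n(K_j^*)^n\varphi. \tag{A.3}
$$

In particular, the chain avoids null sets.

**LEMMA A3.** *The sequence $S_n=\sum_k\|g_k\|\,\|\varphi_{n,k}\|$ is bounded. There is a function $\omega$, independent of $\varphi$ and with $\omega(0+)=0$, such that*

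$$
\limsup_nP^g_\varphi(X_n\in D_n)\le\omega(\varepsilon)
$$

*for every sequence of $\varepsilon$-thin sets $D_n$.*

**Proof.** Use (A.2), and then Lemma A1(b) with $\sigma=\underline K\hat g_k\le\hat g_k/\beta_g$:

$$
S_{n+1}\le M\sum_k\|g_k\|\sum_de^{\gamma|d|}\|\overline K_d^{\,*}\varphi_{n,k}\|
\le\tfrac12S_n+M\sum_k\langle\varphi_{n,k},g_k\rangle .
$$

The last sum equals $\langle\varphi,g\rangle$. Hence $S_n\le2^{-n}S_0+2M\langle\varphi,g\rangle$. By (A.3) and the Cauchy–Schwarz inequality,

$$
P^g_\varphi(X_n\in D_n)\le\frac{S_n}{\langle\varphi,g\rangle}\,\sup_k\sup_{\mu(D)\le\varepsilon}\|\hat g_k1_D\|.
$$

Lemma A2(c) completes the proof. □

### A.2. Comparison of Two Solutions

Let $u$ and $v$ be $j$-solutions with $\beta_u\le\beta_v$. Put

$$
\lambda=\beta_v/\beta_u\ge1,\qquad h=u/v,\qquad H_k=\|u_k\|/\|v_k\| .
$$

By (A.2), $H_{k+1}\asymp H_k$. By Lemma A2(b) and Chebyshev's inequality, for every $\varepsilon>0$ there is $M$ such that

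$$
1/M\le h(x)/H_{N(x)}\le M\quad\text{outside an }\varepsilon\text{-thin set}. \tag{A.4}
$$

Under $P^u_\varphi$, the process $\lambda^n/h(X_n)$ is a martingale with mean $\langle\varphi,v\rangle/\langle\varphi,u\rangle$.

**LEMMA A4.** *If $H$ is bounded, then $\lambda=1$ and $u\le Mv$ for some $M$.*

**Proof.** By (A.4) and Lemma A3, there is $M$, independent of $\varphi$, such that $P^u_\varphi(h(X_n)\le M)\ge1/2$ for all large $n$. Thus $\langle\varphi,v\rangle/\langle\varphi,u\rangle\ge\lambda^n/(2M)$ for all large $n$. This forces $\lambda=1$. Since $\varphi$ is arbitrary, $u\le2Mv$. □

For a chain started in band $k\ne l$, let $T_l$ be the first $n$ with $N_n\ge l$ if $l>k$, and the first $n$ with $N_n\le l$ if $l<k$. Any power with exponent $\pm T_l$ is read as zero when $T_l=\infty$.

**LEMMA A5.** *Uniformly over $k\ne l$,*

$$
E^v_k[\lambda^{-T_l}]\asymp\frac{H_k}{H_l}\,P^u_k(T_l<\infty).
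$$

**Proof.** By symmetry take $l>k$. Let $\theta\in[\beta_u/2,\beta_u)$. The constants below do not depend on $\theta$. Choose $\gamma$ large enough for (A.2) to hold for $u$ and $v$, and with $e^\gamma\ge2/(\beta_u\varrho)$. Define

$$
q=\sum_{n\ge0}\theta^n(1_{\{N<l\}}K^*)^n1_k,\qquad a=\langle q_{l-1},\psi\rangle,\qquad\Lambda=\sup_{i<l}e^{-\gamma(l-1-i)}\|q_i\|.
$$

Since $\theta<\beta_u$, Lemma A3 gives $\sum_i\|u_i\|\|q_i\|<\infty$. Together with (A.2), this shows that $\Lambda$ and $a$ are finite.

For $i<l$,

$$
q_i=1\{i=k\}+\theta\sum_{i'<l}K(i',i)^*q_{i'}. \tag{A.5}
$$

Assumption BI gives $\langle q_{i+1},\psi\rangle\ge\theta\varrho\langle q_i,\psi\rangle$ for $i+1<l$. Hence

$$
\langle q_i,\psi\rangle\le e^{\gamma(l-1-i)}a\quad(i<l),\qquad\text{and in particular}\qquad\langle1,\psi\rangle\le e^{\gamma(l-1-k)}a .
$$

Multiply (A.5) by $e^{-\gamma(l-1-i)}$. Apply Lemma A1(b) with $\sigma=\psi$ and $f_d=e^{-\gamma|d|-\gamma(l-1-i)}q_{i-d}$, noting that $\|f_d\|\le\Lambda$ and $\langle f_d,\psi\rangle\le a$. This gives $\Lambda\le\Lambda/2+Ma$, so $\Lambda\lesssim a$.

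For $g\in\{u,v\}$, summing over the value of $T_l$ gives

$$
F(g):=\langle1,g_k\rangle\,E^g_k[(\theta/\beta_g)^{T_l}]=\theta\sum_{i<l\le i'}\langle q_i,K(i,i')g_{i'}\rangle .
$$

By (A.2) and Assumption BC,

$$
F(g)\lesssim\Lambda\|g_l\|\sum_{d\ge1}d\,e^{\gamma d}\|\overline K_d\|\lesssim a\|g_l\|.
$$

In the other direction, $F(g)\ge\theta\|g_l\|\langle q_{l-1},\underline K\hat g_l\rangle$. Lemma A1(a), applied to $\langle\cdot,\psi\rangle$, gives

$$
a\le\varepsilon\Lambda+M\langle q_{l-1},\underline K\hat g_l\rangle.
$$

For small $\varepsilon$ the first term is at most $a/2$. Thus $F(g)\asymp a\|g_l\|$, with $0<a<\infty$. Divide this estimate for $v$ by the one for $u$, use $\langle1,g_k\rangle\asymp\|g_k\|$, and let $\theta\uparrow\beta_u$. □

**LEMMA A6.** *If $\lambda>1$, then $\lambda^{-n}h(X_n)\to\infty$ almost surely under $P^u_k$.*

**Proof.** Let $\pi(x)$ be the probability that one step of the $u$-chain from $x$ does not increase $h$. Fix $\varepsilon\in(0,1)$, and choose $\tau_i$ with

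$$
\mu(h_i<\tau_i)\le\varepsilon\le\mu(h_i\le\tau_i).
$$

Put $f_i=\hat u_i1\{h_i\le\tau_i\}$. By Lemma A2(b) and strict positivity of $s$, we have $\inf_i\langle f_i,s\rangle>0$. So all $\underline Kf_i$ lie in one set $\mathcal S_\eta$. On $\{h_i\ge\tau_i\}$,

$$
\pi(i,\cdot)\ge\beta_u\underline Kf_i/\hat u_i .
$$

By (A.1) and Chebyshev's inequality, $\{\pi<c\}$ is therefore $3\varepsilon$-thin for some $c>0$.

Let $B$ be the event that the martingale $\lambda^n/h(X_n)$ has a positive limit. On $B$, $h(X_{n+1})/h(X_n)\to\lambda>1$, so $h$ eventually increases at every step. The conditional Borel–Cantelli lemma gives $\sum_n\pi(X_n)<\infty$ almost surely on $B$. Hence

$$
P^u_k(B)\le\liminf_nP^u_k(\pi(X_n)<c)\le\omega(3\varepsilon).
$$

Let $\varepsilon\downarrow0$. □

Let $\mathcal E=\{N_n>0\text{ for all large }n\}$. We say that $U_n\to\infty$ *in probability on* $\mathcal E$ if $P(\mathcal E,\,U_n\le z)\to0$ for every $z$.

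**LEMMA A7.** *Let $u$ and $v$ be solutions with $\lambda\ge1$ and $\sup_{k\ge0}H_k=\infty$. The following hold for all assets $i,j$ and all bands $k,\tilde k$.*

*(a) $P^{u,i}_k(\mathcal E)>0$. As $l\to\infty$, $H_l\to\infty$ and $P^{u,i}_l(\mathcal E)\to1$.*

*(b) Under $P^{u,i}_k$, both $N_n$ and $\lambda^{-n}H_{N_n}$ tend to infinity in probability on $\mathcal E$.*

*(c) If $(X_n)\sim P^{u,i}_k$ and $(\tilde X_n)\sim P^{v,j}_{\tilde k}$ are independent, then $P(\mathcal E,\,N_n<\tilde N_n+d)\to0$ for every $d$.*

**Proof.** For $l>0$, Lemma A5 gives

$$
P^{u,i}_l(T_0<\infty)\lesssim H_0/H_l. \tag{A.6}
$$

So $P^{u,i}_l(\mathcal E)>0$ for some $l$. From band $k$, the density of $X_{|l-k|}$ is strictly positive on band $l$ by Assumption BI. Hence $P^{u,i}_k(\mathcal E)>0$.

Let $\chi(x)$ be the probability that the chain started at $x$ always stays in positive bands. Assumption BI gives $\chi<1$ almost everywhere. Lévy's zero–one law gives $\chi(X_n)\to1$ almost surely on $\mathcal E$. For fixed $l$, the set $\{0<N\le l,\ \chi>1-\tau\}$ becomes arbitrarily thin as $\tau\downarrow0$. By Lemma A3, $N_n\to\infty$ in probability on $\mathcal E$.

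Consequently $P^{u,i}_0(T_l<\infty)\ge P^{u,i}_0(\mathcal E)>0$ for every $l>0$. Lemma A5 now gives

$$
H_l\asymp1/E^{v,i}_0[\lambda^{-T_l}].
$$

The right side is nondecreasing in $l$ and the left side is unbounded, so $H_l\to\infty$. With (A.6) this proves (a).

The remaining claim of (b) follows from $H_l\to\infty$ if $\lambda=1$. If $\lambda>1$, it follows from Lemma A6, (A.4), and Lemma A3.

For (c), Lemma A5 for asset $j$ gives, for $l>\tilde k$,

$$
P(\tilde N_n\ge l)\le\lambda^nE^{v,j}_{\tilde k}[\lambda^{-T_l}]\lesssim\lambda^nH_{\tilde k}/H_l .
$$

Condition on the first chain and take $l=N_n-d$. For fixed $d$ we have $H_{N_n-d}\asymp H_{N_n}$, so (b) and bounded convergence finish the proof. □

Reversing the order of the bands gives the corresponding statements when $\sup_{k\le0}H_k=\infty$.

**LEMMA A8.** *If $H$ is bounded for every pair of solutions with $\lambda\ge1$, the model is point identified.*

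**Proof.** By Lemma A4, all solutions have the same $b$, and each is bounded by a multiple of any other. Given solutions $u$ and $v$, let $c=\operatorname{ess\,inf}u/v$. If $u-cv$ were nonzero, it would be a solution, and then $v\le M(u-cv)$. This contradicts the definition of $c$. □

## B. MAIN PROOFS

**Proof of Theorem 1.** (i) Say that a solution $g$ *reaches* $+\infty$ if $\mathcal N$ is unbounded above and $\inf_{l>0}P^{g,0}_0(T_l<\infty)>0$. Define reaching $-\infty$ in the same way.

Suppose that three linearly independent solutions share the same $b$. The nonnegative functions in their span form a closed, pointed, three-dimensional cone. It has at least three extreme rays.

Let $u$ and $v$ lie on distinct extreme rays. Extremality of $v$ rules out $u\le Mv$. By Lemma A4, $H$ is unbounded in one direction. By Lemma A7, $u$ reaches that end and $H_l\to\infty$ there. By Lemma A5 with $\lambda=1$, $v$ does not reach that end.

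The sets of ends reached by three such rays are thus subsets of $\{-\infty,+\infty\}$, none contained in another. This is impossible.

(ii) Suppose, without loss of generality, that $\mathcal N$ is unbounded above. Write $v=g^\circ$, fix $b<b^\circ$, and set

$$
G^l=\sum_{n\ge0}b^nA_0^n(v1_l).
$$

Then $G^l\le v/(1-b/b^\circ)$ and $G^l=v1_l+bA_0G^l$.

The proof of (A.2) applies to $G^l$, with constants independent of $l$. Indeed, $G^l\ge bA_0G^l$ gives the comparison of inner products between neighboring bands. The one additional term occurs in band $l$, and has norm

$$
\|v_l\|\lesssim\langle v_l,s\rangle\le\langle G^l_l,s\rangle.
$$

Therefore $g^l=G^l/\langle G^l_0,s\rangle$ satisfies $\|g^l_k\|\lesssim e^{\gamma|k|}$. Along a subsequence $l\to\infty$, each $g^l_k$ converges weakly to some $g_k\ge0$. The limit obeys the same bound and has $\langle g_0,s\rangle=1$.

For $l>k$ we have $g^l_k=b\sum_iK_0(k,i)g^l_i$. By Assumption BC the series converges uniformly in $l$. Passing to the limit gives $g=bA_0g$. □

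**Proof of Theorem 2.** By Lemma A8, it suffices to exclude solutions $u,v$ with $\lambda\ge1$ and $H$ unbounded. Assumption P is unchanged if we reverse the bands and interchange the two assets. We may therefore suppose that $\sup_{k\ge0}H_k=\infty$.

Let $(X_n)\sim P^{u,0}_0$ and $(\tilde X_n)\sim P^{v,1}_0$ be independent. By Lemma A7, for every $d$,

$$
\liminf_nP(N_n\ge\tilde N_n+d)\ge P^{u,0}_0(\mathcal E)>0. \tag{B.1}
$$

Fix $\varepsilon>0$, and take $d$, $n$, and $D_n$ from Assumption P. By (A.3), the pair $(X_n,\tilde X_n)$ has density

$$
\frac{\beta_u^n\,p_{0,n}(x)u(x)}{\langle1,u_0\rangle}\cdot\frac{\beta_v^n\,p_{1,n}(\tilde x)v(\tilde x)}{\langle1,v_0\rangle}.
$$

Suppose that $x,\tilde x\notin D_n$ and $N(x)\ge N(\tilde x)+d$. There, this density is at most $\varepsilon$ times the same expression with $p_{0,n}$ and $p_{1,n}$ interchanged. The interchanged expression is also a probability density, because $u$ and $v$ both price both assets. Hence

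$$
P(N_n\ge\tilde N_n+d)\le\varepsilon+P(X_n\in D_n)+P(\tilde X_n\in D_n)
$$

for infinitely many $n$.

By Lemma A3, with $\omega$ chosen to serve both chains, the left side of (B.1) is at most $\varepsilon+2\omega(\varepsilon)$. For small $\varepsilon$ this is a contradiction. □

**Proof of Theorem 3.** We use only assets $0$ and $1$.

*Step 1: pointwise bounds.* Use bands of length $\iota$, where $[-2\iota,2\iota]\subset J$. Let $W$ consist of the position of $y$ in its band and the $L$ growth rates, with $\mu$ uniform.

If $L=0$, take $m=1$. If $L\ge1$ and $m>L$, the $m$-period kernel is bounded above and below by constant multiples of the $(m-L)$-fold convolution of $1_J$, evaluated at $y_{m-L}-y_0$. For initial and terminal states in equal or adjacent bands, this argument lies in a compact set that does not depend on $m$. Choose $m$ so large that the convolution is bounded away from zero on that set.

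In both cases the block kernels are bounded away from zero for $|l-k|\le1$, and are uniformly $O(e^{-\gamma|l-k|})$ for every $\gamma$. Thus Assumptions BC and BI hold, with operators of rank one.

Let $g$ be finite, nonnegative, and nonzero, with $g=bA_0g$. The lower kernel bound gives $g(x)\gtrsim\int g_l\,d\mu$ for $|l-N(x)|\le1$. These integrals are therefore finite and comparable across adjacent bands. The upper bound then gives $g(x)\lesssim\int g_{N(x)}\,d\mu$. So $g\in\mathcal G$ and

$$
g(x)\asymp\|g_{N(x)}\|. \tag{B.2}
$$

Replace $g$ by the version $b^mK_0g$. Since $K_0(x,\cdot)$ is absolutely continuous for every $x$, both (B.2) and $g=bA_0g$ then hold everywhere.

By Lemma A8, it remains to exclude solutions $(u,b_u)$ and $(v,b_v)$ with $b_u\le b_v$ and $H$ unbounded. Replacing $y$ by $-y$ if necessary, suppose that $\sup_{k\ge0}H_k=\infty$. This reflection preserves Assumptions A.1 and A.2. Afterward, either $re^{-\delta y'}$ is nondecreasing in $y'$ for all $x$, or $re^{\delta y'}$ is nonincreasing in $y'$ for all $x$.

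In the rest of the proof $X_t$ denotes the one-period risk-adjusted chain. Observed at multiples of $m$, it is the chain of Appendix A. Put $\lambda_1=b_v/b_u$.

*Step 2: a monotone part of $h$.* By (B.2), from any state in bands $1,\dots,l$ the $m$-period chain enters band zero within $l$ steps with probability bounded away from zero. On $\mathcal E$ it therefore visits these bands only finitely often. Growth is bounded when $m>1$, so $\mathcal E=\{y_t\to\infty\}$ almost surely.

Define

$$
u^+(x)=u(x)P^{u,0}_x(\mathcal E),\qquad f=u^+/v\le h,
$$

where $P_x$ denotes a start at the point $x$. The Markov property gives $u^+=b_uA_0u^+$. By (B.2) and Lemma A7(a), $u^+\asymp u$ on the nonnegative bands. We claim that $f$ is nondecreasing.

Products and marginals of affiliated functions are affiliated (Karlin and Rinott, 1980). The factors $w$ in Assumption A.2 telescope along a path. Hence, for $t>L$, the kernel $\kappa^{(t)}$ of $A_0^t$ satisfies

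$$
\kappa^{(t)}(x,z)\,\kappa^{(t)}(\tilde x,\tilde z)\le\kappa^{(t)}(\tilde x,z)\,\kappa^{(t)}(x,\tilde z)\qquad\text{for }x\le\tilde x,\ \tilde z\le z. \tag{B.3}
$$

Fix $x\le\tilde x$. Run independent chains $(X_t)\sim P^{u,0}_x$ and $(\tilde X_t)\sim P^{v,0}_{\tilde x}$. From date $m$ onward, their joint law is absolutely continuous with respect to a countable mixture of the laws $P^{u,0}_k\otimes P^{v,0}_{\tilde k}$. So Lemma A7(c) applies to them.

A sufficiently large gap between bands implies $X_t\ge\tilde X_t$ in every coordinate, because lagged growth rates are bounded. As $t\to\infty$ through multiples of $m$, we obtain

$$
\begin{aligned}
u^+(x)v(\tilde x)&=u(x)v(\tilde x)\,P(\mathcal E,\ X_t\ge\tilde X_t)+o(1)\\
&=(b_ub_v)^t\iint_{z\ge\tilde z}\kappa^{(t)}(x,z)u^+(z)\,\kappa^{(t)}(\tilde x,\tilde z)v(\tilde z)\,dz\,d\tilde z+o(1)\\
&\le u^+(\tilde x)v(x)+o(1).
\end{aligned}
$$

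The last line uses (B.3). Thus $f(x)\le f(\tilde x)$.

*Step 3: a covariance inequality.* Let

$$
Q_j(x,dy')=b_v\,\kappa_j(x,y')\,\frac{v(x')}{v(x)}\,dy'.
$$

For almost every $x$ these are probability measures with $Q_1=rQ_0$. By (B.2) and Assumption A.1, the density of $Q_0(x,\cdot)$ is bounded uniformly in $x$. Choose $\eta>0$ such that every interval of length $2\eta$ has $Q_0$-probability at most $1/2$.

Fix $x$. Let $U$ be an upper half-line with endpoint $a$, and put $\pi_j=Q_j(U)$. Suppose that $0<\pi_0<1$. Conditionally on at least one of $U$ and $U^c$, the $Q_0$-probability of $|y'-a|>\eta$ is at least $1/2$. Comparing $r$ with its value at $a$, we find $c>0$, depending only on $\delta\eta$, such that

$$
\frac{\pi_0(1-\pi_1)}{\pi_1(1-\pi_0)}=\frac{E_{Q_0}[r\mid U^c]}{E_{Q_0}[r\mid U]}
$$

is at most $1-c$ if $r$ is increasing, and at least $1+c$ if $r$ is decreasing. Therefore

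$$
\pm(\pi_1-\pi_0)\ge c\,\pi_1(1-\pi_0)=c\int(1_U-\pi_0)_+\,dQ_1 .
$$

The sign is that of the monotonicity of $r$. The inequality is trivial if $\pi_0\in\{0,1\}$.

By Step 2, each set $\{y':f(x')>\tau\}$ is an upper half-line within the support. Integrate over $\tau>0$ and use subadditivity of the positive part. This gives

$$
\pm(Q_1f-Q_0f)(x)\ge c\int\big(f(x')-Q_0f(x)\big)_+\,Q_1(x,dy'). \tag{B.4}
$$

*Step 4: the contradiction.* We have $Q_0f=\lambda_1f$ and $Q_1h=\lambda_1h$. Under $P^{v,1}_0$, the process $F_t=\lambda_1^{-t}f(X_t)$ thus satisfies $0\le EF_t\le Eh(X_0)<\infty$. By (B.4),

$$
c\,E(F_{t+1}-F_t)_+\le\pm(EF_{t+1}-EF_t).
$$

The sign is fixed, so the right side telescopes. It follows that $E\sup_tF_t<\infty$, and $(F_t)$ is uniformly integrable.

On the other hand, changing measure from $v$ to $u$ gives, for every $z$,

$$
E^{v,1}_0[F_t;\,F_t>z]=\frac{\langle1,u_0\rangle}{\langle1,v_0\rangle}\,E^{u,1}_0\Big[\frac{u^+}{u}(X_t);\,F_t>z\Big].
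$$

Let $t\to\infty$ through multiples of $m$. On $\mathcal E$, the ratio $(u^+/u)(X_t)$ is eventually bounded below by a positive constant. By Lemma A7(b) and (B.2), $F_t\to\infty$ in $P^{u,1}_0$-probability on $\mathcal E$. Since $P^{u,1}_0(\mathcal E)>0$, the lower limit of the right side is bounded away from zero, uniformly in $z$. This contradicts uniform integrability. □

**Proof of Corollary 1.** Fix $b$. By Theorem 1(i), the solutions together with zero form a closed pointed cone generated by at most two extreme rays. Each shift $g(y,z)\mapsto g(y+a,z)$ is a linear bijection of this cone, so it permutes those rays. It is the square of the shift by $a/2$, so it fixes each ray.

An extreme solution thus satisfies $g(y+a,z)=\chi(a)g(y,z)$ almost everywhere, for each $a$. The function $\chi$ is multiplicative. Integrating over band zero shows that it is continuous. Hence $\chi(a)=e^{-\gamma a}$ for some $\gamma$. By Fubini's theorem, $e^{\gamma y}g(y,z)$ is almost everywhere a function of $z$. □

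**Proof of Theorem 4.** *Assumptions BC and BI.* Let $n_\Omega$ denote the centered normal density with variance $\Omega$. Given $X_0$, the variance $\Gamma_m$ of $Z_m$ tends to $\Gamma$. The variance of $y_m$ is $m|\xi_c|^2+O(1)$, and its covariance with $Z_m$ is $O(1)$. So $X_m$ is conditionally nondegenerate for large $m$.

Weighting a normal law by a lognormal return shifts its mean and leaves its variance unchanged. The Lebesgue kernel of $K_j$ therefore has the form

$$
e^{\ell_1(z)}\,n_{\Gamma_m}(z'-\Phi^mz-\ell_0)\,n_{\tau^2}(y'-y-\ell_2(z,z')),
$$

with $\ell_0$ constant, $\ell_1$ and $\ell_2$ affine, and $\tau>0$. For every $\gamma$, the last factor is at most $M_\gamma e^{-\gamma|y'-y|+\gamma|\ell_2|}$. The squared Hilbert–Schmidt norm of $K_j(k,k+d)$ is then at most

$$
M_\gamma e^{-2\gamma|d|}\iint e^{M_\gamma(|z|+|z'|)}\,n_{\Gamma_m}(z'-\Phi^mz)^2\,\frac{n_\Gamma(z)}{n_\Gamma(z')}\,dz\,dz' .
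$$

As $m\to\infty$, the quadratic form in the exponent converges to $-\frac12(z^\top\Gamma^{-1}z+z'^\top\Gamma^{-1}z')$. For all large $m$ the integral is thus finite for every $\gamma$.

The blocks depend only on $d$. Take $\overline K_d=K_0(0,d)+K_1(0,d)$. Let the kernel of $\underline K$ be the minimum of the six strictly positive block kernels with $|d|\le1$.

*Sufficiency.* Relabel the assets so that $\xi_c^\top(\xi_1-\xi_0)>0$. First start the economy at $y_0=0$ with $Z_0\sim N(0,\Gamma)$, and put $t=nm$. By joint normality, the logarithm of the right side of (2) is affine in $x$, with slope

$$
\zeta_n=\operatorname{Var}(X_t)^{-1}\operatorname{Cov}\Big(X_t,\ \sum_{i=1}^t\log(R_{1,i}/R_{0,i})\Big).
$$

The $y$-entries of the variance and covariance are $t|\xi_c|^2+O(1)$ and $t\,\xi_c^\top(\xi_1-\xi_0)+O(1)$. All other entries are bounded, and $\operatorname{Var}(Z_t)=\Gamma$. So the $y$-coordinate of $\zeta_n$ tends to

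$$
\xi_c^\top(\xi_1-\xi_0)/|\xi_c|^2>0,
$$

and the other coordinates stay bounded.

Drawing $y_0$ uniformly from $[0,1)$ changes the log ratio by a bounded amount. Assumption P follows on taking $D_n=\{|z|>\rho\}$ with $\rho$ large, and then $d$ large. Theorem 2 gives identification.

*Necessity.* By Corollary 1 there is a solution $e^{-\gamma y}\phi(z)$. For each $j$, $\phi$ is a nonnegative square integrable eigenfunction of

$$
\phi\mapsto E[e^{-\gamma(y'-y)}R_j'\,\phi(Z')\mid Z=z].
$$

By the estimate above, the $m$th power of this operator is Hilbert–Schmidt with a strictly positive kernel. Direct calculation shows that the operator also has the eigenfunction and eigenvalue

$$
\exp\{z^\top(I-\Phi^\top)^{-1}(a_j-\gamma a_c)\},\qquad\exp\{\alpha_j-\gamma\alpha_c+\tfrac12|\xi_j-\gamma\xi_c|^2\}.
$$

By the one-band case of Theorem 2, $\phi$ is proportional to this eigenfunction for both $j=0$ and $j=1$. Hence $a_0=a_1$, and the two eigenvalues agree at this $\gamma$.

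If $\xi_c^\top(\xi_1-\xi_0)=0$, the ratio of the two eigenvalues does not depend on $\gamma$. Every $\gamma\in\mathbb R$ then yields a solution, and identification fails. □
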